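# A Short Proof that the Graph Clustering Polytope Inherits the Facets of the Multiple Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferreira, Grötschel, Kiefl, Krispenz, Martin and Weismantel showed that, when every item fits on every module, each facet-defining inequality of the multiple knapsack polytope other than an assignment inequality also defines a facet of their graph clustering polytope. We prove this by a single dimension count, which makes the exception unnecessary. We also give short proofs of the three other theorems of their paper. The one on hypercycles is false as printed; we prove it for cut capacities of at least two.

**Key Words:** clustering problem, facet, graph partitioning, multiple knapsack problem, projection

## 1 Introduction

This paper deals with three polytopes that were introduced in [FGK93] to model the distribution of electronic components over the modules of a main frame computer. The multiple knapsack polytope $MK$ records only which item goes to which module. The graph clustering polytope $C$ has an additional variable for each pair of items joined by a net, and the hypergraph clustering polytope $HC$ has one for each net and module. For later work on the multiple knapsack problem see [FMW96], and for capacitated graph partitioning see [FMS96].

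We regard Theorem 4.1 of [FGK93] as the main theorem of that paper. It is the only facet theorem proved there, and it is the reason given for studying $MK$ first. Assuming that every item fits on every module, it says that valid inequalities for $MK$ are valid for $C$, and that facet-defining inequalities remain facet-defining, with the possible exception of the assignment inequalities $\sum_k x_{ik}\le 1$.

The only proof known to us is the original one. It uses the full dimensionality of $C$, places the face in a facet with unknown coefficients, constructs two families of vectors, and determines the coefficients in two rounds. We keep one idea from it: an edge variable can be switched when an end of the edge is unassigned. The original proof fixes one end and needs the exceptional hypothesis to leave that end unassigned. Our observation is that either end will do, and that keeping both ends assigned costs two dimensions, whereas a facet loses only one. The theorem then follows from the rank–nullity formula, with no auxiliary facet, no comparison of coefficients, no prior knowledge of $\dim C$ and no exception. Counting dimensions along a projection is a standard technique; see [BO98] for a systematic treatment. We use no result from these papers.

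The paper is arranged as follows. Section 2 defines the polytopes. Section 3 begins with the proof of the main theorem. Its second part, which is independent of the first, treats the other three theorems of [FGK93].

## 2 The Three Relaxations

Let $N=\{1,\dots,n\}$ be a set of items with weights $f_i\ge 0$, and let $M=\{1,\dots,m\}$ be a set of modules with capacities $F_k$. As in [FGK93], we assume throughout that $f_i\le F_k$ for all $i\in N$, $k\in M$.

### The Multiple Knapsack Polytope

An *assignment* is a vector $x\in\{0,1\}^{N\times M}$ with

$$\sum_{i\in N} f_ix_{ik}\le F_k\ ,\qquad\text{for all } k\in M\ ,\tag{2.1}$$

$$\sum_{k\in M}x_{ik}\le 1\ ,\qquad\text{for all } i\in N\ .\tag{2.2}$$

Item $i$ is *assigned* if (2.2) holds with equality, and *unassigned* otherwise. The polytope $MK$ is the convex hull of all assignments. It contains the origin and all unit vectors, so its dimension is $nm$.

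### The Graph Clustering Polytope

Let $G=(N,E)$ be a simple graph. The polytope $C$ is the convex hull of all pairs $(x,\eta)$, where $x$ is an assignment and $\eta\in\{0,1\}^E$ satisfies

$$x_{ik}+x_{jl}-\eta_{ij}\le 1\ ,\qquad\text{for all } ij\in E,\ k,l\in M,\ k\ne l\ ,\tag{2.3}$$

$$x_{ik}+x_{jk}+\eta_{ij}\le 2\ ,\qquad\text{for all } ij\in E,\ k\in M\ .\tag{2.4}$$

These are constraints (3.8a) and (3.8b) of [FGK93].

### The Hypergraph Clustering Polytope

Let nets $T_t\subseteq N$, $t\in Z$, and cut capacities $S_k$, $k\in M$, be given. The polytope $HC$ is the convex hull of all pairs $(x,y)$, where $x$ is an assignment and $y\in\{0,1\}^{Z\times M}$ satisfies

$$x_{ik}+x_{jl}-y_{tk}\le 1\ ,\qquad\text{for all } t\in Z,\ i,j\in T_t,\ i\neq j,\ k,l\in M,\ k\ne l\ ,\tag{2.5}$$

$$y_{tk}\le\sum_{i\in T_t}x_{ik}\le |T_t|-y_{tk}\ ,\qquad\text{for all } t\in Z,\ k\in M\ ,\tag{2.6}$$

$$\sum_{t\in Z}y_{tk}\le S_k\ ,\qquad\text{for all } k\in M\ .\tag{2.7}$$

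## 3 Relations between the Polytopes

### The Inheritance of Facets

**Theorem 3.1:** Let $f_i\le F_k$ for all $i\in N$, $k\in M$. Every inequality $a^Tx\le\beta$ that is valid for $MK$ is valid for $C$. If it defines a facet of $MK$, it defines a facet of $C$.

*Proof:* Given an assignment $x$, constraints (2.3) and (2.4) restrict each variable $\eta_{rs}$ separately. They allow exactly one value if $r$ and $s$ are both assigned, and both values otherwise. Hence the projection $(x,\eta)\mapsto x$ maps $C$ onto $MK$. So the inequality is valid for $C$, and its face $\Psi$ in $C$ projects onto its face $\Phi$ in $MK$.

Let $\Phi$ be a facet, and let $rs\in E$. Since $\dim\Phi=nm-1$, the two independent equations

$$\sum_{k\in M}x_{rk}=1\ ,\qquad \sum_{k\in M}x_{sk}=1$$

cannot both hold on all of $\Phi$. Thus some vertex of $\Phi$ leaves $r$ or $s$ unassigned, and above this vertex $\Psi$ has two points that differ only in $\eta_{rs}$. These differences, one for each edge, span the kernel of the projection. By the rank–nullity formula,

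$$\dim\Psi=\dim\Phi+|E|=nm+|E|-1\ .$$

As $\Phi\ne MK$, the face $\Psi$ is proper, and so it is a facet of $C\subseteq\mathbb R^{nm+|E|}$. ■

This contains Theorem 4.1 of [FGK93]. The next example shows that the inequalities excluded there do occur as facets.

*Example:* Let $m\ge2$ and $r\in N$. For every module $k$ choose a module $l(k)\ne k$. Writing $e_{ik}$ for the unit vectors, the $nm$ assignments

$$e_{rk}\quad(k\in M)\ ,\qquad e_{r,l(k)}+e_{jk}\quad(j\ne r,\ k\in M)$$

are linearly independent, and all of them assign $r$. Hence $\sum_k x_{rk}\le1$ defines a facet of $MK$, and therefore of $C$. ■

### Cycles, Hypercycles and the Transfer of Valid Inequalities

Theorems 3.2, 3.3 and 3.4 below correspond to Theorems 4.2, 4.3 and 4.4 of [FGK93]. The first two were announced there without proof. We verify them together by the usual comparison of coefficients. We claim no priority for this, since proofs may appear in the thesis [F94], which we have not seen. Cycle inequalities in the space of edge variables are studied in [FMS96].

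We call $N$ a *minimal cover for all modules* if $N$ fits on no module, while every proper subset of $N$ fits on every module. As in [FGK93], the polytopes are restricted to the cycle or hypercycle in question.

**Theorem 3.2:** Let $m\ge2$, let $G=(N,E)$ be a cycle, and let $N$ be a minimal cover for all modules. Then

$$2\sum_{i\in N}\sum_{l\in M}x_{il}-\sum_{ij\in E}\eta_{ij}\le 2(n-1)\tag{3.1}$$

defines a facet of $C$.

In the hypercycles considered in [FGK93], each item lies in exactly two nets, and each net meets exactly two others. The intersection graph of the nets is therefore a cycle, and the intersections of consecutive nets partition the items. This is the form used in the next statement.

**Theorem 3.3:** Let $m\ge2$, let $N$ be a minimal cover for all modules, and let $S_l\ge2$ for all $l\in M$. Suppose that $N$ is partitioned into nonempty blocks $B_1,\dots,B_p$, $p\ge3$, and that the nets are $T_t=B_t\cup B_{t+1}$, $t\in Z=\{1,\dots,p\}$, with indices modulo $p$. Then, for every $k\in M$,

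$$2\sum_{i\in N}\sum_{l\in M}x_{il}-\sum_{l\ne k}\sum_{t\in Z}y_{tl}\le 2(n-1)\tag{3.2}$$

defines a facet of $HC$.

*Proof of Theorems 3.2 and 3.3:* In the graph case, take the single nodes as blocks and the edges as nets, write $\eta_t$ for the variable of edge $T_t$, and fix any $k\in M$. Let $z$ stand for $\eta$ or $y$.

We first check validity at the feasible 0/1 points. It is clear if some item is unassigned. Otherwise at least two modules are used, so some module $l\ne k$ holds a nonempty proper subset $U$ of $N$. This set splits at least two nets. Indeed, if it splits a block, it splits both nets containing that block. If not, a walk around the cycle of blocks both enters and leaves $U$. By (2.3) or (2.5), each split net has $\eta_t=1$ or $y_{tl}=1$. So the left-hand side is at most $2n-2$.

Now let $c^Tx+d^Tz=\gamma$ hold on the face, and put $\mu=\gamma/(2(n-1))$. Place all items except $i$ on module $l$, leave $i$ unassigned, and set $z=0$. This point lies on the face, so $\sum_{j\ne i}c_{jl}=\gamma$ for all $i$ and $l$. Hence $c_{jl}=2\mu$ for all $j$ and $l$. In the hypergraph case, if $l=k$ and $i\in T_t$, we may raise $y_{tk}$ to one and stay on the face. Hence $d_{tk}=0$ for all $t$.

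Next take $s\ne t$ in $Z$ and $l\ne k$. Place $B_{s+1},\dots,B_t$ on module $l$ and the other blocks on module $k$. Exactly the nets $T_s$ and $T_t$ are split. Set $\eta_s=\eta_t=1$, or $y_{sk}=y_{tk}=y_{sl}=y_{tl}=1$, and set the rest of $z$ to zero. This point is feasible, in the hypergraph case because $S_k,S_l\ge2$, and it lies on the face. Therefore $d_s+d_t$, or $d_{sl}+d_{tl}$, equals $\gamma-2n\mu=-2\mu$. Since this holds for all pairs $s\neq t$ and $p\ge3$, each of these coefficients is $-\mu$.

Thus every equation that holds on the face is a multiple of the one given by (3.1) or (3.2), and the face spans a hyperplane. The origin is feasible and lies off this hyperplane, so the face is a facet. ■

Theorem 4.3 of [FGK93] places no condition on the cut capacities. The following example shows that one is needed.

*Example:* Take three items of weight one, the three pairs as nets, and two modules with $F_1=F_2=2$ and $S_1=S_2=1$. The polytope $HC$ is full dimensional. It contains the origin, the unit vector of each $x_{il}$, and the sum of the unit vectors of $x_{il}$ and $y_{tl}$ whenever $i\in T_t$. Assigning all three items would split two nets and violate (2.7). Hence, for $k=1$, every point on the face of (3.2) has $y_{t2}=0$ for all three nets, and the face is not a facet. ■

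The last proof is a condensed version of the one in [FGK93]. The hypothesis $a\ge0$ made there is not needed.

**Theorem 3.4:** Let $E$ consist of the pairs of items that lie in a common net, and let $a^Tx+b^T\eta\le\alpha$ be valid for $C$, with $b\le0$. Put $\hat b_{tk}=\frac12\sum_{\{i,j\}\subseteq T_t,\,i\neq j}b_{ij}$. Then $a^Tx+\hat b^Ty\le\alpha$ is valid for $HC$.

*Proof:* Let $(x,y)$ be a vertex of $HC$. Set $\eta_{ij}=1$ if $i$ and $j$ are assigned to different modules, and $\eta_{ij}=0$ otherwise. Then $(x,\eta)\in C$. If $i$ and $j$ lie on modules $k\ne l$, then (2.5) gives $y_{tk}=y_{tl}=1$ for any net $T_t$ containing both. Hence

$$\eta_{ij}\le\frac12\sum_{t:\ i,j\in T_t}\ \sum_{k\in M}y_{tk}\ ,\qquad\text{for all } ij\in E\ .$$

Multiplying by $b_{ij}\le0$ and summing gives $\hat b^Ty\le b^T\eta$. Thus $a^Tx+\hat b^Ty\le a^Tx+b^T\eta\le\alpha$. ■
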